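# DISCO tests without moments: The limits of consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distance components (DISCO) test of Rizzo and Székely compares $K$ samples through Euclidean distances raised to a power $\alpha\in(0,2)$, and is known to be consistent under moment conditions. We ask which fixed alternatives it detects when no moments are assumed and the sample sizes grow proportionally. For every $\alpha$ we give a necessary and sufficient condition for the DISCO ratio to diverge. The permutation test obeys a weaker condition, which depends on the design. This condition is necessary for every $\alpha$. It is sufficient for $\alpha\le1$, provided that the samples of least limiting proportion have equal sizes, and it is not sufficient for any $\alpha>1$. For location alternatives both conditions reduce to $P(\|X\|>r)=o(r^{-\alpha/2})$. We also construct two distributions for which the exact permutation test with $\alpha\le 1$ has limiting power one when $n_2=n_1$. When $n_2=n_1+1$, its limiting power at levels below $1/2$ is zero, however the index is chosen from the data.

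## 1. Introduction

Suppose that independent random samples $A_1,\dots,A_K$, of sizes $n_1,\dots,n_K$ and total size $N$, are drawn from distributions $F_1,\dots,F_K$ on $\mathbb R^p$, and that we wish to test
$$H_0:\ F_1=\cdots=F_K. \tag{1.1}$$
Rizzo and Székely (2010) replace the squared distances of the analysis of variance by distances to a power $\alpha\in(0,2)$, called the index. The dispersion of a sample $z_1,\dots,z_n$ is then $(2n)^{-1}\sum_{i,l}\|z_i-z_l\|^\alpha$. Let $T_\alpha$ be the dispersion of the pooled sample, let $W_\alpha$ be the sum of the dispersions of $A_1,\dots,A_K$, and put $S_\alpha=T_\alpha-W_\alpha$. The DISCO test rejects (1.1) for large values of
$$F_\alpha=\frac{S_\alpha/(K-1)}{W_\alpha/(N-K)}, \tag{1.2}$$
and is calibrated by permutation. Rizzo and Székely prove that $F_\alpha\to\infty$ under every alternative with finite second moments, and remark that moments of order $2\alpha$ are enough. For Pareto and stable data they accordingly suggest a small index.

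The permutation test holds its level whatever the distributions are. It is therefore natural to ask whether moments are needed for consistency and, if they are, exactly which alternatives the test detects.

We answer in terms of the total probability $\tau(r)$ outside the ball of radius $r$ and the energy distance $D(r)^2$ between the populations truncated to that ball. When the sample sizes grow proportionally, $F_\alpha$ diverges if and only if
$$r^{\alpha/2}\,\tau(r)=o(D(r)).$$
The permutation test can succeed where the ratio stays bounded. Our main result is that, for $\alpha\le1$ and designs whose asymptotically smallest samples have equal sizes, it has exactly two ways to fail. One is a dominant outlier in a sample that is not among the smallest. The other is a pair of dominant outliers that come from different samples and do not point in nearly opposite directions. The range $\alpha\le1$ includes the usual energy test.

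For every index, the moment exponent $2\alpha$ can consequently be lowered to $\alpha/2$ and no further. In a balanced design with $\alpha\le1$, one population needs no condition at all. We show that this last statement becomes false for every $\alpha>1$. It also becomes false when a single observation is added to the unrestricted sample.

Consistency of the two-sample energy test under first moments is due to Baringhaus and Franz (2004) and Székely and Rizzo (2004). Sejdinovic et al. (2013) identify energy distance with a distance between mean embeddings and show that the embeddings exist under moments of order $\alpha/2$. Their work thus points to the sufficiency of that exponent. On the negative side, Kim, Balakrishnan and Wasserman (2020) show that the energy permutation test loses its power under a Gaussian contamination whose variance grows with $N$. That result concerns alternatives that change with the sample size. We know of no earlier description of the fixed alternatives that the test detects.

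Our methods owe much to the theory of sums without moments. The condition displayed above is a Hilbert space analogue of the criterion for relative stability of a random walk (Rogozin 1976; see also Kesten and Maller 1992). The scale function of Section 2.2 is modelled on that of Pruitt (1981), and Griffin (2002) solves the related problem of tightness of Student's statistic. The criterion for the permutation test requires a different argument, which uses the sign of the distance kernel.

Section 2 develops the truncated distance components. The two criteria are proved in Section 3. Section 4 contains applications, examples and the consequences for the choice of index.

## 2. Truncated distance components

### 2.1. DISCO statistics as quadratic forms

Let $X_1,\dots,X_K$ be independent with distributions $F_1,\dots,F_K$. These are not all equal and, except in Corollary 4, they do not depend on $N$. The total size $N$ runs through an increasing sequence whose consecutive terms have bounded ratios, and $n_j/N\to w_j>0$. Put
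$$w_*=\min_j w_j,\qquad J=\{j:w_j=w_*\},\qquad n_*=\min_j n_j .$$
Write $Z_1,\dots,Z_N$ for the pooled sample and $g=(g_1,\dots,g_N)$ for its sample labels. A *relabelling* $g^*$ is a permutation of $g$. The symbols $P^*$ and $E^*$ refer to a uniformly random relabelling, given the data.

We use the classical embedding of Schoenberg (1938). Let $\nu$ be the multiple of $\|t\|^{-p-\alpha}dt$ for which $\int|e^{i\langle t,x\rangle}-1|^2\nu(dt)=\|x\|^\alpha$. Let $\xi(x)$ be the function $t\mapsto e^{i\langle t,x\rangle}-1$ in $L^2(\nu)$, regarded as a real Hilbert space. Then $\xi(0)=0$, $\|\xi(x)-\xi(y)\|^2=\|x-y\|^\alpha$, and
$$\kappa(x,y):=\langle\xi(x),\xi(y)\rangle=\tfrac12\bigl(\|x\|^\alpha+\|y\|^\alpha-\|x-y\|^\alpha\bigr).$$

Thus $T_\alpha$, $W_\alpha$ and $S_\alpha$ are the ordinary sums of squares of the vectors $\xi_i=\xi(Z_i)$. Let $\bar\xi_j$ be their mean in sample $j$, and let $\kappa_{il}=\kappa(Z_i,Z_l)$. We have
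$$Q(g):=NS_\alpha=\sum_{j<k}n_jn_k\|\bar\xi_j-\bar\xi_k\|^2=\sum_{i,l}h(g_i,g_l)\kappa_{il}, \tag{2.1}$$
where $h(j,k)=(N/n_j)I(j=k)-1$. The coefficients $h$ are bounded, and $\sqrt Q$ is a seminorm in $(\xi_1,\dots,\xi_N)$. If $W_\alpha=0$, we set $F_\alpha=\infty$ when $S_\alpha>0$ and $F_\alpha=0$ otherwise.

Since $T_\alpha$ does not depend on the labels, the exact permutation $p$-value is
$$\hat p=P^*\bigl(Q(g^*)\ge Q(g)\bigr).$$
We call the permutation test *consistent* if $\hat p\to0$ in probability.

**Remark 1.** In practice one draws a fixed number $R$ of random relabellings. At any level in $[1/(R+1),1)$, the conditional probability of rejection then lies between $(1-\hat p)^R$ and $1-\hat p^R$. Hence the power of that test, at any one such level, tends to one if and only if $\hat p\to0$ in probability.

Put $V=\sum_i\|Z_i\|^\alpha$, so that $W_\alpha\le T_\alpha\le V$. The mean $E^*h(g_i^*,g_l^*)$ is $K-1$ for $i=l$ and $-(K-1)/(N-1)$ otherwise. This computation and Markov's inequality give
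$$E^*Q(g^*)=\frac{(K-1)N}{N-1}\,T_\alpha\le KV,\qquad \hat p\le \frac{KV}{Q(g)} . \tag{2.2}$$

Put $a=\min(\alpha,1)$. Call a set of nonzero vectors *narrow* if any two of its elements make an angle of at most $\pi/4$.

**Lemma 1.** *Let $0<\|y\|\le\|x\|$.*

(i) *$|\kappa(x,y)|\le2\|x\|^{\alpha-a}\|y\|^a$. If $\alpha\le1$, then $0\le\kappa(x,y)\le\|y\|^\alpha$.*

(ii) *If $\{x,y\}$ is narrow, then $\kappa(x,y)\ge\frac1{10}\|x\|^{\alpha-a}\|y\|^a$.*

(iii) *If $\alpha<1$, then $\kappa(x,y)\ge\frac{1-\alpha}2\|y\|^\alpha$.*

Lemma 1 is proved in the Appendix.

### 2.2. Tails and truncated energy distance

For bounded random vectors $U$ and $Y$, the energy distance is
$$\mathcal E_\alpha(U,Y)=2E\|U-Y\|^\alpha-E\|U-U'\|^\alpha-E\|Y-Y'\|^\alpha=2\|E\xi(U)-E\xi(Y)\|^2,$$
where primes denote copies and all four vectors are independent. Write $X^{(r)}=X\,I(\|X\|\le r)$, and define
$$\tau_j(r)=P(\|X_j\|>r),\qquad \tau(r)=\sum_j\tau_j(r),\qquad D(r)^2=\sum_{j<k}\mathcal E_\alpha\bigl(X_j^{(r)},X_k^{(r)}\bigr).$$
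The tails will be compared with the scale function
$$\Lambda(r)=\tau(r)+r^{-\alpha/2}D(r). \tag{2.3}$$

**Lemma 2.**

(i) *For each smooth, compactly supported $f$ there is a constant $C_f$ such that, for all $r,s>0$ and all $j,k$,*
$$\bigl|Ef(X_j^{(r)}/s)-Ef(X_k^{(r)}/s)\bigr|\le C_f\,s^{-\alpha/2}D(r).$$

(ii) *As $r\to\infty$, $\liminf D(r)>0$ and $\Lambda(r)\to0$.*

(iii) *For $s<r$, with $C$ depending only on $K$,*
$$|D(r)-D(s)|\le C\sum_jE\bigl[\|X_j\|^{\alpha/2};\,s<\|X_j\|\le r\bigr]\le Cr^{\alpha/2}\tau(s).$$

*Proof.* Write $f(x)=\int\hat f(t)e^{i\langle t,x\rangle}dt$. The function $E\xi(U)-E\xi(Y)$ is the difference of the characteristic functions, and $\int|\hat f(t)|^2\|t\|^{p+\alpha}dt<\infty$. The Cauchy–Schwarz inequality gives $|Ef(U)-Ef(Y)|\le C_f\,\mathcal E_\alpha(U,Y)^{1/2}$. Statement (i) follows by homogeneity.

For (ii), choose $f,j,k$ with $Ef(X_j)\ne Ef(X_k)$, and apply (i) with $s=1$. Also, $\|E\xi(X_j^{(r)})\|\le E\|X_j^{(r)}\|^{\alpha/2}=o(r^{\alpha/2})$ by dominated convergence. Statement (iii) is the triangle inequality. ∎

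We say that $x$ and $y$ are *linked at $r$* if both have norm greater than $r$ and
$$\kappa(x,y)>\max(\|x\|,\|y\|)^{\alpha-a}\,r^a .$$
For $\alpha\le1$ this simply means that $\kappa(x,y)>r^\alpha$. Put
$$\rho(r)=\sum_{j<k}P(X_j\text{ and }X_k\text{ are linked at }r). \tag{2.4}$$
Clearly $\rho(r)\le\sum_{j<k}\tau_j(r)\tau_k(r)\le\tau(r)^2$. By Lemma 1(ii), with $A=10^{1/a}$, two points of a narrow set are linked at $r$ whenever their norms exceed $Ar$.

### 2.3. Regular radii

Fix $\beta$ with $\alpha/2<\beta<a$. A radius $r$ is *$L$-regular* if
$$\tau(s)\le L(r/s)^\beta\Lambda(r)\qquad\text{for all }0<s\le r. \tag{2.5}$$
In the rest of this section and in Section 3, $c$ and $C$ denote positive constants that may depend on $\alpha,\beta,p,L$ and the sequence of designs, but on nothing else. By Lemma 2(iii), an $L$-regular radius satisfies
$$\Lambda(\theta r)\le C\theta^{-\beta-\alpha/2}\Lambda(r),\qquad 0<\theta\le1. \tag{2.6}$$

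The next lemma allows us to treat arbitrary tails. It shows that if regularity fails, then all the populations must share mass far from the origin. The radius $s$ in its proof is chosen in the manner of a Pólya peak.

**Lemma 3.** *For some $L$, at least one of the following holds.*

(I) *Every sufficiently large radius is $L$-regular.*

(II) *Along some sequence of $L$-regular radii $r\to\infty$, the ratio $\rho(r)/\Lambda(r)^2$ is bounded away from zero.*

*Proof.* Suppose that (I) fails for every $L$. Then there is a sequence $R\to\infty$ along which
$$R^\beta\Lambda(R)=o\Bigl(\sup_{0<t\le R}t^\beta\tau(t)\Bigr).$$
Choose $s\le R$ at which $t^\beta\tau(t)$ is at least half this supremum, and put $q=\tau(s)$. By Lemma 2(ii), $R^\beta\Lambda(R)\to\infty$. Since $\tau\le K$, it follows that $s\to\infty$. The choice of $s$ and the inequality $\beta>\alpha/2$ give
$$\tau(t)\le2(s/t)^\beta q\quad(0<t\le R),\qquad \tau(R)=o(q),\qquad D(R)=o(s^{\alpha/2}q). \tag{2.7}$$

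Fix $b$ with $2b^{-\beta}\le1/4$. By (2.7), eventually $\tau(\min(bs,R))\le q/4$. The annulus $s<\|x\|\le\min(bs,R)$ therefore has total mass at least $3q/4$ under $F_1+\dots+F_K$.

Cover $\{1\le\|x\|\le b\}$ by finitely many balls of radius $1/8$ with centres in that set. For each ball, fix a smooth $f$ with $0\le f\le1$ that equals one on the ball and vanishes outside the concentric ball of radius $1/4$. For one of these functions and some $j$, we have $Ef(X_j^{(R)}/s)\ge cq$. By Lemma 2(i) and (2.7), eventually $Ef(X_k^{(R)}/s)\ge cq/2$ for *every* $k$.

Since $f(0)=0$, every population gives mass at least $cq/2$ to one and the same ball of radius $s/4$, whose centre has norm at least $s$. This ball is narrow, because $2\arcsin(1/4)<\pi/4$, and its points have norm greater than $s/2$. With $r=s/(2A)$, we obtain $\rho(r)\ge cq^2$.

It remains to compare $\Lambda(r)$ with $q$. We have $q\le\tau(r)\le Cq$ by (2.7). By Lemma 2(iii) and (2.7),
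$$D(r)\le D(R)+Cr^{\alpha/2}\tau(r)+C\int_r^Rt^{\alpha/2-1}\tau(t)\,dt\le Cr^{\alpha/2}q .$$
Hence $q\le\Lambda(r)\le Cq$, and $\rho(r)\ge c\Lambda(r)^2$. The first part of (2.7) now shows that $r$ is $L$-regular with $L=2(2A)^\beta$. ∎

Let $Q'$ and $V'$ be the statistics $Q$ and $V$ computed from the truncated observations $Z_i^{(r)}$. For a set $B$ of indices, let $Q_{-B}$ be $Q$ computed after replacing each $Z_i$, $i\in B$, by zero. For $0<\eta<1$ define the event
$$G_B=\Bigl\{\sum_{i\notin B}\|Z_i\|^a\le\eta r^a,\quad Q_{-B}(g)\le\eta r^\alpha\Bigr\}.$$
It is independent of $(Z_i)_{i\in B}$, and it implies that all other observations have norm less than $r$.

**Lemma 4.** *Let $r$ be $L$-regular, let $M=N\Lambda(r)$, and let $0<\varepsilon\le1$.*

(i) *$E\,\#\{i:\|Z_i\|>\varepsilon r\}\le LM\varepsilon^{-\beta}$.*

(ii) *$E\sum_i\|Z_i\|^uI(\|Z_i\|\le\varepsilon r)\le CM\varepsilon^{u-\beta}r^u$ for $u\in\{a,\alpha\}$.*

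(iii) *There is a nonrandom $\sigma$ with $cND(r)\le\sigma\le ND(r)$ such that $E(\sqrt{Q'(g)}-\sigma)^2\le CMr^\alpha$.*

(iv) *If $|B|\le2$, then $P(G_B)\ge1-C(M+M^2)/\eta$.*

*Proof.* Statement (i) is immediate from (2.5). For (ii), bound the expectation by $N\int_0^{\varepsilon r}ut^{u-1}\tau(t)\,dt$, and use (2.5) and $u>\beta$.

For (iii), put $m_j=E\xi(X_j^{(r)})$ and $\sigma^2=\sum_{j<k}n_jn_k\|m_j-m_k\|^2$. The seminorm property bounds $(\sqrt{Q'}-\sigma)^2$ by the form (2.1) evaluated at the centred vectors $\xi(Z_i^{(r)})-m_{g_i}$. Its expectation is at most $N\sum_jE\|X_j^{(r)}\|^\alpha$, which is at most $CMr^\alpha$ by the same integral.

For (iv), some observation is truncated with probability at most $M$. For the truncated sample, the first quantity in $G_B$ has mean at most $CMr^a$. The second is at most $2Q'+CV'$, by the seminorm property. Since $\sigma\le Mr^{\alpha/2}$, its mean is at most $C(M+M^2)r^\alpha$. Apply Markov's inequality. ∎

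We shall match radii and sample sizes in two ways. First, given $\delta>0$ and a large $r$, take the largest available $N$ with $N\Lambda(r)\le\delta$. Then $N\to\infty$ as $r\to\infty$, and
$$c\delta\le N\Lambda(r)\le\delta. \tag{2.8}$$
Second, suppose that (I) holds. Given $M\ge1$ and a large $N$, let $r$ be the largest power of two with $N\Lambda(r)\ge M$. Then $r\to\infty$ as $N\to\infty$, by Lemma 2(ii). Applying (2.6) at $2r$ gives
$$M\le N\Lambda(r)\le CM. \tag{2.9}$$

## 3. Consistency of DISCO tests

### 3.1. The $F_\alpha$ ratio

**Theorem 1.** *Let $0<\alpha<2$. Then $F_\alpha\to\infty$ in probability if and only if*
$$r^{\alpha/2}\tau(r)=o(D(r)),\qquad r\to\infty. \tag{3.1}$$
*If (3.1) holds, the permutation test is also consistent. If it fails, then $\liminf P(F_\alpha>x)<1$ for every $x>(1/w_*-1)/(K-1)$.*

In a balanced design, therefore, (3.1) decides consistency for each fixed critical value greater than one.

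*Proof.* Condition (3.1) is equivalent to $\tau=o(\Lambda)$. Suppose that it holds. Since $\rho\le\tau^2$, case (II) of Lemma 3 is impossible, so (I) holds.

Fix $M$ and choose $r$ as in (2.9). Then $N\tau(r)\to0$, so with probability tending to one no observation is truncated. Moreover $\sigma\ge cMr^{\alpha/2}$ for large $N$. By Lemma 4, with probability at least $1-CM^{-1/2}-o(1)$,
$$Q\ge cM^2r^\alpha\qquad\text{and}\qquad V\le M^{3/2}r^\alpha .$$
As $M$ is arbitrary, $Q/V\to\infty$ in probability. Since $W_\alpha\le V$, we obtain $F_\alpha\to\infty$, and (2.2) gives $\hat p\to0$.

Now suppose that (3.1) fails. In either case of Lemma 3, $\tau/\Lambda$ is bounded away from zero along a sequence of $L$-regular radii $r\to\infty$. Fix $\eta$. Choose $N$ as in (2.8), with $\delta$ so small that $P(G_{\{i\}})\ge1/2$ for all $i$. The events $\{\|Z_i\|>r\}\cap G_{\{i\}}$ are disjoint. Their union has probability at least $n_*\tau(r)/2$, which is bounded away from zero.

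On the $i$th event put $t=\|Z_i\|^\alpha>r^\alpha$. The seminorm property gives
$$Q\le\bigl(\sqrt{N/n_*-1}+\sqrt\eta\bigr)^2\,t .$$
Also $V\le2t$, so the pooled mean $\bar\xi$ satisfies $\|\bar\xi\|^2\le2t/N$. Hence
$$W_\alpha=T_\alpha-Q/N\ge\|\xi_i-\bar\xi\|^2-Q/N\ge(1-o(1))\,t,$$
with a nonrandom $o(1)$. It follows that
$$F_\alpha\le\frac{(\sqrt{1/w_*-1}+\sqrt\eta)^2}{K-1}+o(1).$$
For small $\eta$ this is eventually less than $x$. ∎

### 3.2. A lower bound for the permutation $p$-value

The next bound quantifies the two ways in which the permutation test can fail.

**Proposition 1.** *Let $0<\alpha<2$. For every $L$ there are $\delta,c>0$ and $N_0$, not depending on the populations, with the following property. If $N\ge N_0$, the radius $r$ is $L$-regular, and $N\Lambda(r)\le\delta$, then*
$$P\bigl(\hat p\ge w_*^2/2\bigr)\ \ge\ c\,\max\Bigl\{N^2\rho(r),\ N\sum_{j\notin J}\tau_j(r)\Bigr\}.$$

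*Proof.* We choose a small $\eta$ below. We then choose $\delta$, by Lemma 4(iv), so that $P(G_B)\ge1/2$ whenever $|B|\le2$.

For each pair $B=\{i,l\}$ with $g_i\ne g_l$, consider the event that $G_B$ occurs and $Z_i,Z_l$ are linked at $r$. These events are disjoint, and their union has probability at least $n_*^2\rho(r)/2$. On one of them, put
$$H=\max(\|Z_i\|,\|Z_l\|)^{\alpha-a}r^a\ge r^\alpha .$$
Let $g^*$ be any relabelling that puts $i$ and $l$ together in a sample of size $n_*$. Compare $Q(g^*)$ with $Q(g)$ in (2.1).

- Among the terms with both indices in $B$, the diagonal terms do not decrease. The other two together increase by $2(N/n_*)\kappa_{il}\ge4H$.
- The terms with exactly one index in $B$ change by at most $C\eta H$ in total, by Lemma 1(i).
- The remaining terms change by $Q_{-B}(g^*)-Q_{-B}(g)\ge-\eta H$.

Thus $Q(g^*)>Q(g)$ if $\eta$ is small. Consequently $\hat p\ge n_*(n_*-1)/(N(N-1))$, which exceeds $w_*^2/2$ for large $N$.

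Next consider the disjoint events $\{\|Z_i\|>r\}\cap G_{\{i\}}$ with $g_i\notin J$. Their union has probability at least $n_*\sum_{j\notin J}\tau_j(r)/2$. On one of them put $j=g_i$ and $H=\|Z_i\|^\alpha$, and let $g^*$ move $i$ to a sample of size $n_*$.

The $i$th diagonal term increases by $(N/n_*-N/n_j)H$, and this coefficient tends to $1/w_*-1/w_j>0$. As before, the sum of all other terms decreases by at most $C\eta H$. For small $\eta$ we obtain $\hat p\ge n_*/N$. ∎

### 3.3. The permutation test

For $\alpha\le1$ the kernel $\kappa$ is nonnegative. If all the outliers lie in one smallest sample, their mutual contribution to $Q$ is then as large as any labelling can make it. This leads to a converse of Proposition 1.

**Theorem 2.** *Consider the condition that, as $r\to\infty$,*
$$\rho(r)=o\bigl(\Lambda(r)^2\bigr)\qquad\text{and}\qquad\tau_j(r)=o(\Lambda(r))\ \text{ for every } j\notin J. \tag{3.2}$$

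(i) *For $0<\alpha<2$, if the permutation test is consistent, then (3.2) holds.*

(ii) *Let $0<\alpha\le1$, and suppose that the sizes $n_j$, $j\in J$, are equal. Then the permutation test is consistent if and only if (3.2) holds.*

The assumption on the sizes in (ii) holds for every design with fixed allocation ratios. In a balanced design the second part of (3.2) is vacuous.

*Proof.* Suppose that (3.2) fails. In either case of Lemma 3, there is a sequence of $L$-regular radii $r\to\infty$ along which $\rho/\Lambda^2$ or $\sum_{j\notin J}\tau_j/\Lambda$ is bounded away from zero. Choose $N$ as in (2.8), with $\delta$ from Proposition 1. Then $P(\hat p\ge w_*^2/2)$ is bounded away from zero along this sequence. This proves (i).

For (ii), assume (3.2). Then case (I) of Lemma 3 holds, and $n_j=n_*$ for $j\in J$ and large $N$. Fix a large $M$, choose $r$ as in (2.9), and let $O=\{i:\|Z_i\|>r\}$ be the set of outliers.

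*Step 1: outliers interact little with the other samples.* We claim that, for fixed $M$,
$$\Delta:=\sum_{i\in O}\ \sum_{l:\,g_l\ne g_i}\kappa_{il}=o_P(r^\alpha). \tag{3.3}$$
For fixed $\theta\in(0,1)$, the expected number of pairs from different samples with $\kappa_{il}>(\theta r)^\alpha$ is at most $N^2\rho(\theta r)$. This tends to zero by (3.2), (2.6) and (2.9). Hence the largest $\kappa_{il}$ over such pairs is $o_P(r^\alpha)$.

Fix $\varepsilon\in(0,1)$. By Lemma 4(i), the number of terms in $\Delta$ with $\|Z_l\|>\varepsilon r$ is bounded in probability, so their sum is $o_P(r^\alpha)$. By Lemma 1(i), the other terms sum to at most
$$|O|\sum_l\|Z_l\|^\alpha I(\|Z_l\|\le\varepsilon r).$$
The first factor has mean at most $CM$, and the second has mean at most $CM\varepsilon^{\alpha-\beta}r^\alpha$. Applying Markov's inequality to each factor and letting $\varepsilon\to0$ proves (3.3).

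*Step 2: comparison with a relabelling.* By (3.2), $N\tau_j(r)\to0$ for $j\notin J$. With probability tending to one, every outlier therefore lies in a sample of size $n_*$. Work on this event.

Consider a term of (2.1) with at least one index in $O$. If $g_i=g_l$, its coefficient is $N/n_*-1$, the largest value of $h$. Since $\kappa_{il}\ge0$, no relabelling increases this term. A relabelling that separates $i$ from $l$ decreases it by at least $\kappa_{il}$. The terms with $g_i\ne g_l$ change by at most $C\Delta$ in total. The terms with no index in $O$ make up $Q'$. Hence, for every $g^*$,
$$Q(g)-Q(g^*)\ge Q'(g)+\Gamma(g^*)-Q'(g^*)-C\Delta, \tag{3.4}$$
where
$$\Gamma(g^*)=\sum_{i,l\in O}\kappa_{il}\,I(g_i=g_l,\ g_i^*\ne g_l^*)\ge0 .$$

*Step 3: one of the first two terms in (3.4) is large.* By (2.9), for each $N$ either $ND(r)\ge Mr^{\alpha/2}/2$ or $N\tau(r)\ge M/2$. In the first case, Lemma 4(iii) gives $Q'(g)\ge cM^2r^\alpha$ with probability at least $1-C/M$.

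In the second case, partition $\mathbb R^p\setminus\{0\}$ into a fixed finite number of narrow Borel sets. For some sample and one of these sets, the number $m$ of outliers from that sample in that set is binomial with mean at least $cM$. By Chebyshev's inequality, $m\ge cM/2$ with probability at least $1-C/M$. Any two of these outliers have $\kappa_{il}\ge r^\alpha/10$.

Under a random relabelling, the number $Y$ of these $m$ outliers that receive label 1 is hypergeometric, with mean $mn_1/N$ and variance at most $m$. Thus $Y(m-Y)\ge cm^2$ with $P^*$-probability at least $1-C/m$. Also $\Gamma(g^*)\ge Y(m-Y)r^\alpha/10$.

In both cases there is a $c_1>0$, independent of $M$, such that with probability at least $1-C/M$,
$$P^*\bigl(Q'(g)+\Gamma(g^*)<c_1M^2r^\alpha\bigr)\le C/M. \tag{3.5}$$

*Step 4: conclusion.* By Lemma 4(ii), $V'\le M^{3/2}r^\alpha$ with probability at least $1-CM^{-1/2}$. On this event, (2.2) applied to the truncated sample gives
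$$P^*\bigl(Q'(g^*)\ge c_1M^2r^\alpha/2\bigr)\le CM^{-1/2}. \tag{3.6}$$
Combining (3.3)–(3.6), we obtain
$$\limsup_{N\to\infty}P\bigl(\hat p>CM^{-1/2}\bigr)\le CM^{-1/2}.$$
Since $M$ is arbitrary, $\hat p\to0$ in probability. ∎

## 4. Applications and examples

In this section constants may also depend on the populations.

### 4.1. Overlapping tails

We say that the tails *overlap* if there are $c>0$ and $b\ge1$ with the following property. For every large $r$, some narrow subset of $\{\|x\|>r\}$ has probability at least $c\tau(br)$ under each of two populations.

Tails overlap in every location–scale family, that is, when $X_j$ is distributed as $s_jX+\theta_j$ with $s_j>0$. To see this, couple the $X_j$ through $X$. For a suitable $b_0$ and large $r$, the event $\|X\|>b_0r$ forces every $X_j$ to have norm greater than $r$ and to make an angle of at most $\pi/16$ with $X$. For a suitable $b$, this event has probability at least $\tau(br)/K$. Finally, one of finitely many cones of angular diameter $\pi/8$ carries a fixed fraction of that probability.

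**Corollary 1.** *Let $0<\alpha<2$, and suppose that the tails overlap. Then the permutation test is consistent if and only if (3.1) holds.*

*Proof.* Sufficiency is part of Theorem 1. If the test is consistent, then (3.2) holds, and hence so does case (I) of Lemma 3. Overlap and (2.6) give
$$c^2\tau(br)^2\le\rho(r/A)=o\bigl(\Lambda(r/A)^2\bigr)=o\bigl(\Lambda(br)^2\bigr),$$
which is (3.1). ∎

**Corollary 2.** *Let $0<\alpha<2$.*

(i) *If $r^{\alpha/2}\tau(r)\to0$, then $F_\alpha\to\infty$ in probability and the permutation test is consistent.*

(ii) *Let $X$ have any distribution, and let $X_j$ be distributed as $X+\theta_j$, with the $\theta_j$ not all equal. Then each conclusion of (i) holds if and only if*
$$r^{\alpha/2}P(\|X\|>r)\to0 .$$

*Proof.* Statement (i) follows from Theorem 1 and Lemma 2(ii). In (ii), each conclusion is equivalent to (3.1), by Theorem 1 and Corollary 1.

Couple the $X_j$ through $X$. The vectors $\xi(X_j^{(r)})$ and $\xi(X_k^{(r)})$ are at distance $\|\theta_j-\theta_k\|^{\alpha/2}$ if neither variable is truncated, and at distance at most $r^{\alpha/2}$ otherwise. Thus $D(r)\le C+Cr^{\alpha/2}\tau(r)$, and (3.1) forces $r^{\alpha/2}\tau(r)\to0$. ∎

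**Example 1 (Stable laws).** A stable law of exponent $\gamma<2$ has tails of order $r^{-\gamma}$. Its shifts are therefore detected consistently if and only if $\alpha<2\gamma$. For the Cauchy law this allows every index in $(0,2)$, whereas moments of order $2\alpha$ require $\alpha<1/2$.

For the Lévy law, with $\gamma=1/2$, the usual index $\alpha=1$ is inconsistent against every shift. Yet the same index detects every change of scale. Indeed, for two Lévy laws on $(0,\infty)$ with different scales, $d=\tau_1-\tau_2$ is asymptotic to a nonzero multiple of $t^{-1/2}$. In one dimension $\mathcal E_1$ is twice the squared $L^2$ distance between the distribution functions. Hence
$$D(r)^2=2\int_0^r\bigl(d(t)-d(r)\bigr)^2dt\asymp\log r,$$
while $r\tau(r)^2$ is bounded. Thus the order of the tails alone does not decide consistency.

### 4.2. One dominant tail

Put $\tau^\circ(r)=\tau(r)-\max_{j\in J}\tau_j(r)$. This is the total tail after removing the heaviest population among the smallest samples. The population removed may change with $r$.

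**Corollary 3.** *Let $0<\alpha\le1$, and suppose that the sizes $n_j$, $j\in J$, are equal. The permutation test is consistent if*
$$\tau^\circ(r)=o(\Lambda(r)). \tag{4.1}$$
*For $\alpha<1$ this condition is also necessary. In particular, for $\alpha\le 1$ one population with index in $J$ may be arbitrary, provided that the others have tails $o(r^{-\alpha/2})$.*

*Proof.* Since $\rho\le\tau\tau^\circ\le\Lambda\tau^\circ$, condition (4.1) implies (3.2). The last assertion follows because $\Lambda(r)\ge cr^{-\alpha/2}$ for large $r$.

Conversely, let $\alpha<1$ and assume (3.2). Then case (I) of Lemma 3 holds. By Lemma 1(iii), any two points with norms greater than $r$ are linked at $\theta r$, where $\theta^\alpha=(1-\alpha)/2$. By (2.6),
$$\sum_{j<k}\tau_j(r)\tau_k(r)\le\rho(\theta r)=o\bigl(\Lambda(r)^2\bigr).$$
The second largest of the $\tau_j(r)$ is therefore $o(\Lambda(r))$. Together with the second part of (3.2), this gives (4.1). ∎

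**Example 2 (Pareto laws).** Take two Pareto populations with tail exponents $\gamma_1\le\gamma_2$ and a fixed allocation ratio. Suppose that $2\gamma_1<\alpha\le1$. Then
$$D(r)\le C\sum_jE|X_j^{(r)}|^{\alpha/2}\le Cr^{\alpha/2-\gamma_1},$$
so $\Lambda(r)\asymp\tau_1(r)$ and $F_\alpha$ does not diverge. If $\gamma_1<\gamma_2$, the permutation test is nevertheless consistent when $n_1\le n_2$, and it is inconsistent when $n_1>n_2$. If $\gamma_1=\gamma_2$ and only the scales differ, it is inconsistent for every allocation.

### 4.3. The choice of index

An index can lie inside the range of consistency and still lose much power. The uniformity of Proposition 1 lets us determine the order of the loss for stable laws.

**Corollary 4.** *Let $X$ be a real stable variable of exponent $\gamma$, where $\alpha/2<\gamma<\alpha\le1$. Draw two samples from $X$ and $X+\theta_N$, where $0\ne\theta_N\to0$. Then $\hat p\to0$ in probability if and only if*
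$$|\theta_N|\,N^{1-\alpha/(2\gamma)}\to\infty .$$

The exponent $1-\alpha/(2\gamma)$ falls from $1/2$ towards zero as $\alpha/\gamma$ rises from one to two.

*Proof.* Take $\beta=\gamma$. Uniformly in $|\theta_N|\le1$, we have $\tau(r)\le Cr^{-\gamma}$ for all $r$, while $\tau(r)\ge cr^{-\gamma}$ and $\rho(r)\ge cr^{-2\gamma}$ for large $r$. All large radii are thus $L$-regular with one $L$.

Let $\varphi$ be the characteristic function of $X$. Since $\int|\varphi(t)|^2|t|^{1-\alpha}dt<\infty$, dominated convergence gives
$$D(\infty)^2=2\int|\varphi(t)|^2|e^{it\theta_N}-1|^2\nu(dt)\asymp\theta_N^2.$$
Lemma 2(iii) gives $|D(r)-D(\infty)|\le Cr^{\alpha/2-\gamma}$. Put $u_N=|\theta_N|N^{1-\alpha/(2\gamma)}$ and $r=(N/\varepsilon)^{1/\gamma}$, with $\varepsilon$ fixed. Then
$$N\tau(r)\le C\varepsilon,\qquad N^2\rho(r)\ge c\varepsilon^2,\qquad N\Lambda(r)\asymp\varepsilon+\varepsilon^{\alpha/(2\gamma)}u_N .$$

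If $u_N$ is bounded along a subsequence, take $\varepsilon$ small. Proposition 1 then shows that $\hat p$ does not tend to zero.

If $u_N\to\infty$, then $M=N\Lambda(r)\to\infty$ and $\sigma\asymp Mr^{\alpha/2}$, so $Q'/V'\to\infty$ in probability by Lemma 4. With probability at least $1-C\varepsilon$ no observation is truncated. Apply (2.2) and let $\varepsilon\to0$. ∎

One might hope to avoid these difficulties by choosing a small index from the data. The last theorem shows that this cannot always succeed. It also shows that neither restriction in Theorem 2(ii) can be dropped. The construction uses the fact, which goes back to Darling (1952), that the largest observation dominates when the tail is slowly varying.

**Theorem 3.** *Let $X_1$ be uniform on $(0,1)$. Let $X_2=\zeta\exp(\exp(1/U))$, where $U$ is uniform on $(0,1)$ and $\zeta$ is an independent fair sign.*

(i) *If $n_2=n_1$ and $0<\alpha\le1$, the permutation test is consistent.*

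(ii) *If $n_2=n_1$ and $1<\alpha<2$, then (3.2) holds, but $\liminf P(\hat p\ge1/2)\ge1/2$.*

(iii) *Let $n_2>n_1$. With probability tending to one, every relabelling that moves the observation of largest absolute value into sample 1 increases $S_\alpha$ for all $\alpha\in(0,2)$ simultaneously. In particular,*
$$P\bigl(\hat p\ge n_1/N\ \text{ for all }\alpha\in(0,2)\bigr)\to1 .$$

The proof is in the Appendix. The two populations have disjoint supports. Nevertheless, when $n_2=n_1+1$, the exact permutation test has limiting power zero at every level below $1/2$, for any data-dependent index. The same holds for a permutation test that combines several indices, if its statistic is nondecreasing in each $S_\alpha$ for a given pooled sample.

## 5. Summary

When the sample sizes grow proportionally, consistency of DISCO is governed by a comparison of the tails with the truncated energy distance. Condition (3.1) is necessary and sufficient for the ratio to diverge at every index. It is also necessary and sufficient for the permutation test when the tails overlap. For $\alpha\le1$, condition (3.2) describes all the fixed alternatives that the permutation test detects, in any dimension, provided that the samples of least limiting proportion have equal sizes.

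Two cases remain open when the tails do not overlap. They are indices $1<\alpha<2$, and designs whose smallest samples are asymptotically but not exactly equal. In both cases (3.1) is sufficient and (3.2) is necessary, and Theorem 3 shows that (3.2) is not sufficient.

## Appendix

### A.1. Proof of Lemma 1

By homogeneity, take $\|x\|=1$ and $\|y\|=s\le1$.

If $\alpha\le1$, then $\|x-y\|^\alpha$ is a metric, so $\bigl|1-\|x-y\|^\alpha\bigr|\le s^\alpha$ and $0\le\kappa\le s^\alpha$. If $\alpha>1$, then
$$1-2s\le(1-s)^2\le\|x-y\|^\alpha\le(1+s)^2\le1+3s ,$$
so $|\kappa|\le3s/2$. This proves (i).

If $\{x,y\}$ is narrow, then $\|x-y\|^2\le1+s^2-\sqrt2\,s\le1-2s/5$, and hence $\|x-y\|\le1-s/5$. It follows that $\kappa\ge s^\alpha/2$ for $\alpha\le1$, and $\kappa\ge s/10$ for $\alpha>1$. This proves (ii).

For (iii), concavity gives $\|x-y\|^\alpha\le(1+s)^\alpha\le1+\alpha s\le1+\alpha s^\alpha$. ∎

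### A.2. Proof of Theorem 3

If $n_1=n_2$, then $J=\{1,2\}$, and $\rho(r)=0$ for $r\ge1$. Hence (3.2) holds, and (i) follows from Theorem 2.

Number the observations by decreasing absolute value, and put $x=|Z_1|$, $y=|Z_2|$, $z=|Z_3|$. All three belong to sample 2. Their iterated logarithms are the reciprocals of the three smallest of $n_2$ uniform variables. After multiplication by $n_2$, those order statistics converge in distribution to the first three points of a unit Poisson process. With probability tending to one, therefore,
$$\log x\ge e^{\sqrt N}\log y,\qquad\log y\ge e^{\sqrt N}\log z. \tag{A.1}$$
Since $\log z\ge1$, this implies $x\ge e^{\sqrt N}y$ and $y\ge e^{\sqrt N}z$. Both populations have bounded densities, so with probability tending to one all distances between distinct observations exceed $N^{-3}$. Work on these events.

For (ii), the signs are independent of the absolute values, so $Z_1$ and $Z_2$ have opposite signs with probability $1/2$. In that case convexity gives
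$$2\kappa_{12}=x^\alpha+y^\alpha-(x+y)^\alpha\le-(\alpha-1)x^{\alpha-1}y .$$
By Lemma 1(i), every other pair of distinct indices has $|\kappa_{il}|\le2x^{\alpha-1}z$.

Here $h=1$ within samples and $h=-1$ between them, so the diagonal terms of (2.1) do not depend on the labels. A relabelling that separates $Z_1$ from $Z_2$ therefore increases $Q$ by at least
$$2(\alpha-1)x^{\alpha-1}y-4N^2x^{\alpha-1}z .$$
This is positive for large $N$. At least half of all relabellings separate the two observations, which proves (ii).

For (iii), put $\psi(d)=(d^\alpha-1)/\alpha=\int_1^dt^{\alpha-1}dt$. For any relabelling $g^*$, including $g$ itself, the rows of the matrix $(h(g_i^*,g_l^*))$ sum to zero, and its trace is $N$. Thus (2.1) becomes
$$Q(g^*)=\frac N2-\alpha\sum_{i<l}h(g_i^*,g_l^*)\,\psi(|Z_i-Z_l|). \tag{A.2}$$
We estimate the terms uniformly in $\alpha\in(0,2)$. Note that $\psi(x)\ge\log x\ge1$, so $x^\alpha\le3\psi(x)$.

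For $l>1$, the distance $|Z_1-Z_l|$ lies within $y\le x/2$ of $x$. Therefore
$$\bigl|\psi(|Z_1-Z_l|)-\psi(x)\bigr|\le2x^{\alpha-1}y\le6e^{-\sqrt N}\psi(x).$$
Every other distance $d$ lies in $[N^{-3},2y]$. If $d\ge1$, convexity of $u\mapsto\psi(e^u)$ gives $0\le\psi(d)\le\psi(x)\log(2y)/\log x$. If $d<1$, then $|\psi(d)|\le\log(1/d)\le3\log N$. In both cases (A.1) gives
$$|\psi(d)|\le3e^{-\sqrt N}(\log N)\,\psi(x).$$

Substitute these estimates in (A.2), and use $\sum_{l>1}h(g_1^*,g_l^*)=-h(g_1^*,g_1^*)$. Uniformly in $\alpha$ and $g^*$,
$$\frac{Q(g^*)-N/2}{\alpha\,\psi(x)}=h(g_1^*,g_1^*)+O\bigl(N^2e^{-\sqrt N}\log N\bigr).$$
The observed label of $Z_1$ is 2, and
$$h(1,1)-h(2,2)=\frac{N(n_2-n_1)}{n_1n_2}\ge\frac4N .$$
For large $N$, every relabelling with $g_1^*=1$ therefore has $Q(g^*)>Q(g)$ for all $\alpha$. These relabellings have $P^*$-probability $n_1/N$. ∎
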